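# Limits of Linear MTDC Control under Local Information: Settling Time and Internal Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The terminals of a multi-terminal high-voltage direct current (MTDC) system should share the load at least cost and restore the average voltage, preferably without a leader. This paper considers resistive grids under finite-order, linear time-invariant voltage feedback, which each terminal constructs from its communication neighborhood without knowing the size of the network. Among such controllers that reach both objectives from every initial state, with all states converging, the optimal settling time on a ring of $n$ identical terminals is determined. It has order $n^2$ if the communication graph may be assumed to match the grid. It has order $n^4$ if the controller must tolerate either an unknown ordering of the ring or arbitrarily small line resistances. Two explicit controllers attain these orders, and their upper bounds are proved for general graphs. Finally, a design of communication radius $r$ whose equilibria are optimal on all matched networks can be internally stable on a given graph if and only if the cycles of length at most $2r+1$ span its cycle space.

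## I. Introduction

Direct current is well suited to carrying bulk power over long lines and submarine cables, and individual links are gradually being joined into MTDC grids. After a change in load, the terminals of such a grid must divide the imbalance economically and bring the voltage level back to its nominal value. A DC grid has no common frequency from which a terminal could read the total imbalance.

Droop control reacts quickly but leaves static errors. The controller of [2] removes them by means of communication, with one terminal in charge of the voltage. Andreasson, Dimarogonas, Sandberg and Johansson [1] dispensed with this leader; see also [3]. Two features of their result stand out. Their explicit stability condition requires the communication Laplacian to equal the grid Laplacian, and their closed-loop matrix always has a zero eigenvalue.

Related schemes have since been developed for DC microgrids [4]–[8]. In particular, [6], [7] show that stability does not require matching graphs, although a zero eigenvalue remains. The scalability of specific MTDC voltage controllers was studied in [9], and limits of spatially invariant feedback in [10]. The tension between exactness and internal stability is also familiar from average consensus [11]. To our knowledge, it has not been determined how fast leaderless MTDC control can be, or when the zero eigenvalue can be removed.

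We answer these questions for *local rules*. These are linear time-invariant voltage feedback laws of any finite order and communication radius, built from neighborhood data alone. In items 1 and 2, all states must converge, and both objectives must be met, from every initial state. The spectral gaps of the grid and of the communication graph are denoted $\lambda_R$ and $\lambda_C$.

1. On resistive grids with bounded local parameters, one controller settles in time $O(1/(\lambda_R\lambda_C))$ for any communication graph. A second settles in time $O(1/\lambda_R)$ when the two Laplacians agree up to known constant factors (Theorems 1 and 2).
2. On uniform rings both bounds are optimal. Every local rule needs time of order $n^2$. A rule that tolerates every ordering of the ring, or arbitrarily small resistances, needs order $n^4$, even when the graphs happen to match (Theorem 3). The controller of [1] needs at least order $n^6$.
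3. For rules of radius $r$ whose equilibria are optimal on all matched networks, the zero eigenvalue can be avoided precisely on graphs whose cycle space is spanned by cycles of length at most $2r+1$. Arbitrarily assigned unique identifiers do not change this (Theorem 4).

Thus, for this class of controllers, giving up the matching assumption of [1] squares the best possible settling time on rings.

Several ingredients come from earlier work. The first controller is the consensus integrator of [5], placed on the links as in [12] and supplemented by a higher-order Laplacian [13]. The second uses consensus filters in series, an idea found in [14]. The Fourier reduction on rings follows [10]. Covering graphs were introduced as an obstruction to distributed computation in [15], and identifiers were eliminated by a Ramsey argument in [16], where we use linear algebra.

Section II fixes the notation and Section III states the problem. The controllers are analyzed in Section IV and the limitations are proved in Section V. Section VI treats two examples, and Section VII concludes.

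## II. Notation

All graphs are finite, simple, undirected and connected, with at least two vertices. An *edge function* assigns numbers $\phi_{ij}=-\phi_{ji}$ to the edges. Its *circulation* on an oriented cycle is the sum of its values along the cycle. The *gradient* of a vertex function $a$ is $(\nabla a)_{ij}=a_i-a_j$. A set of cycles spans the real cycle space if and only if every edge function with zero circulation on these cycles is a gradient.

The vector of ones is $\mathbf 1$, the pseudoinverse of $A$ is $A^+$, and $\mathrm i=\sqrt{-1}$. A matrix is *weakly stable* if it has no eigenvalue with positive real part. This property is preserved under limits. The *transform* of a compactly supported complex measure $\varrho$ is $\int e^{st}\,d\varrho(t)$.

## III. Model and problem setup

We use the model of [1]. Terminal $i$ has capacitance $C_i>0$, voltage $V_i$, an unknown constant injection $I_i^{\rm inj}$ and a controlled injection $u_i$. The lines are resistive, and $\mathcal L_R$ is the Laplacian with weights $1/R_{ij}$. With $v=V-V^{\rm nom}$, $d=I^{\rm inj}-\mathcal L_RV^{\rm nom}$ and $C=\operatorname{diag}(C_i)$,

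$$C\dot v=-\mathcal L_Rv+d+u. \tag{1}$$

The terminals communicate over a graph with weights $c_{ij}>0$ and Laplacian $\mathcal L_C$. The system is *matched* if $\mathcal L_C=\mathcal L_R$.

**Objective 1.** For some weights $K_i^V>0$, $\lim_{t\to\infty}\sum_iK_i^Vv_i(t)=0$.

**Objective 2.** The injections converge to the minimizer of $\frac12\sum_if_iu_i^2$ subject to current balance, where $f_i>0$. With $F=\operatorname{diag}(f_i)$, this minimizer is

$$u^*=-\frac{\mathbf 1^Td}{\mathbf 1^TF^{-1}\mathbf 1}\,F^{-1}\mathbf 1. \tag{2}$$

Each terminal numbers its communication links. The *$r$-neighborhood* of $i$ is the communication subgraph induced by the terminals within distance $r$ of $i$. It is rooted at $i$, and it carries the link numbers and the data $C_j,f_j,c_{jl}$.

**Definition 1.** A *local rule of radius $r\ge1$* gives each terminal a real state $x_i$, whose finite dimension depends only on its degree, and a law

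$$\dot x_i=\sum_j(A_{ij}x_j+B_{ij}v_j),\qquad u_i=\sum_j(H_{ij}x_j+J_{ij}v_j). \tag{3}$$

The sums run over the $r$-neighborhood of $i$. Isomorphic neighborhoods receive the same coefficients.

**Definition 2.** A rule is *admissible* on a system if, for every constant $d$ and every initial state, the whole state converges and both objectives hold. A rule is *exact* if $u=u^*$ at every equilibrium of every matched system.

Let $\|u\|_F^2=\sum_if_iu_i^2$. For $0<\epsilon<1$, the *settling time* $T_\epsilon$ is the smallest $T$ such that the response from the zero state satisfies

$$\|u(t)-u^*\|_F\le\epsilon\|d\|_F\qquad\text{for all }t\ge T\text{ and all }d.$$

**Remark 1.** The controller of [1], with locally chosen gains, is an exact rule of radius one. It is admissible under the hypothesis of [1, Theorem 1]. Definition 1 does not require symmetry, passivity or open-loop stability. It does exclude a designated leader, gains that depend on $n$, and measurements of loads or line currents.

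## IV. Distributed MTDC control

Equip vertex functions with the inner product $\langle a,a'\rangle=\sum_i\bar a_ia_i'/f_i$ and the corresponding norm $|\cdot|$. Equip edge functions with the inner product weighted by $c_{ij}$. Then

$$(\nabla^*\phi)_i=f_i\sum_jc_{ij}\phi_{ij}.$$

The operators $\Delta_C=\nabla^*\nabla=F\mathcal L_C$ and $\Delta_R=F\mathcal L_R$ are self-adjoint. Their smallest positive eigenvalues are $\lambda_C$ and $\lambda_R$. We write $\|a\|_C^2=\langle a,\Delta_Ca\rangle$ and $\|a\|_R^2=\langle a,\Delta_Ra\rangle$, and $\Pi$ is the orthogonal projection onto the constants.

With the marginal costs $m=Fu$, and with $b=Fd$ and $\Gamma=FC$, equation (1) becomes

$$\Gamma\dot v=-\Delta_Rv+b+m. \tag{4}$$

Here $|m|=\|u\|_F$. For $K_i^V=1/f_i$, the objectives read $\Pi v\to0$ and $m\to-\Pi b$. Let $\beta\ge1$ be any number such that, for all $i$,

$$\beta^{-1}\le f_iC_i\le\beta,\qquad 2f_i\sum_jc_{ij}\le\beta,\qquad 2f_i\sum_jR_{ij}^{-1}\le\beta. \tag{5}$$

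Then $\Delta_C$ and $\Delta_R$ have norm at most $\beta$.

Both controllers track a voltage reference $\hat v$ by the decentralized PI loop

$$z=\hat v-v,\qquad m=k_Pz+\xi,\qquad\dot\xi=k_Iz, \tag{6}$$

with arbitrary gains $k_P,k_I>0$. The first controller generates the reference by

$$\hat v=\nabla^*\phi,\qquad\dot\phi=-\nabla m-S\phi. \tag{I}$$

Here $c_{ij}(S\phi)_{ij}$ is the sum of the circulations of $\phi$ on all cycles of length at most $2r+1$ that traverse the link from $i$ to $j$. The operator $S$ is self-adjoint and $S\nabla=0$. The form $\langle\phi,S\phi\rangle$ is the sum of the squared circulations on these short cycles.

Edge variables are implemented as follows. To realize $\dot\phi=\nabla g-S\phi$, terminal $i$ stores one number $a_{ij}$ per link, with

$$\phi_{ij}=a_{ij}-a_{ji},\qquad\dot a_{ij}=g_i-\tfrac12(S\phi)_{ij}-(a_{ij}+a_{ji}).$$

The sums $a_{ij}+a_{ji}$ obey stable first-order equations and do not influence the other variables, so we ignore them. In this form, (I) is a local rule of radius $r$.

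In this section $K$ denotes positive constants that may change from line to line. They depend only on $\beta,k_P,k_I$ and, in Theorem 2, on $\kappa$.

**Theorem 1.** *Controller* (I) *is admissible on every system, with $K_i^V=1/f_i$, and*

$$T_\epsilon\le\frac{K\log(2/\epsilon)}{\lambda_R\lambda_C}.$$

*Proof.* Since $\nabla^*S=0$, we have $\dot{\hat v}=-\Delta_Cm$. Also $\hat v\perp\mathbf 1$. The component of $\phi$ in the range of $\nabla$ is determined by $\hat v$. Its component $\phi_0$ in $\ker\nabla^*$ obeys $\dot\phi_0=-S\phi_0$ and converges. The remaining system has the equilibrium

$$v=\hat v=\Delta_R^+b,\qquad\xi=m=-\Pi b, \tag{7}$$

which meets both objectives. From now on the variables denote deviations from (7). The function

$$E=\tfrac12\left(\langle v,\Gamma v\rangle+|\xi|^2/k_I+\langle\hat v,\Delta_C^+\hat v\rangle\right)$$

satisfies $\dot E=-\|v\|_R^2-k_P|z|^2$. From $\dot z=-(\Delta_C+\Gamma^{-1})m+\Gamma^{-1}\Delta_Rv$ and $|\Delta_Rv|^2\le\beta\|v\|_R^2$ we obtain

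$$\tfrac{d}{dt}\langle\xi,z\rangle\le-|\xi|^2/(2\beta)+K\left(|z|^2+\|v\|_R^2\right).$$

Moreover, $|\langle\xi,z\rangle|\le KE$. Adding a small multiple of $\langle\xi,z\rangle$ to $E$ therefore gives a function $\tilde E\in[E/2,2E]$ with

$$\dot{\tilde E}\le-\left(|\xi|^2+|z|^2+\|v\|_R^2\right)/K. \tag{8}$$

We also have

$$E\le K\left(|\xi|^2+|z|^2+|\hat v|^2/\lambda_C\right),\qquad\lambda_R|\hat v|^2\le2\|v\|_R^2+2\beta|z|^2.$$

Thus $\tilde E$ decays at rate at least $\lambda_R\lambda_C/K$, which proves admissibility.

The time derivative of a solution solves the same equations. Its energy

$$E_1=\tfrac12\left(\langle\dot v,\Gamma\dot v\rangle+k_I|z|^2+\|m\|_C^2\right)$$

is therefore nonincreasing and obeys the same decay estimate. For a load step from rest, $E_1(0)\le\beta|b|^2/2$. Since $\dot\xi=k_Iz$, applying (8) to the derivative gives $\int_0^\infty|z|^2dt\le K|b|^2$. Direct differentiation gives

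$$\tfrac{d}{dt}\left(\tfrac12\|v\|_R^2+\tfrac{k_P}2|z|^2+\langle\xi,z\rangle\right)=-2E_1+2k_I|z|^2.$$

The expression in parentheses starts at $\frac12\langle b,\Delta_R^+b\rangle$ and tends to zero. Hence $\int_0^\infty E_1\,dt\le K|b|^2/\lambda_R$, and monotonicity yields $E_1(t/2)\le K|b|^2/(\lambda_Rt)$.

Finally, $\Pi m=\Pi\Gamma\dot v$, so $|m|^2\le KE_1/\lambda_C$. The decay estimate on $[t/2,t]$ now gives

$$|m(t)|^2\le K|b|^2\,\frac{e^{-\lambda_R\lambda_Ct/K}}{\lambda_R\lambda_Ct}.\qquad\blacksquare$$

The factor $1/\lambda_C$ arises because (I) changes the reference at the rate $-\Delta_Cm$, which is small when the marginal costs vary slowly across the network. A central coordinator would use $-(I-\Pi)m$ instead. The second controller reproduces this action locally. It has two edge variables $\phi,\psi$ and one vertex variable $y$:

$$\begin{aligned}\dot\phi&=\alpha\nabla(\Delta_C\hat v-\nabla^*\phi-m),\\ \dot y&=\alpha(\nabla^*\phi-\Delta_Cy),\\ \dot\psi&=\alpha\nabla(y-\hat v),\qquad\hat v=\nabla^*\psi.\end{aligned} \tag{II}$$

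Implemented as above, without the term $S$, it is a local rule of radius two.

**Theorem 2.** *Let $0<\kappa\le1$. There is an $\alpha_0>0$, depending only on $\beta,\kappa,k_P,k_I$, with the following property. For $0<\alpha\le\alpha_0$, controller* (II) *is admissible, with $K_i^V=1/f_i$, on every system that satisfies* (5) *and*

$$\kappa\mathcal L_C\le\mathcal L_R\le\mathcal L_C. \tag{9}$$

*On these systems,*

$$T_\epsilon\le\frac{K\log(2/\epsilon)}{\alpha\lambda_R}.$$

**Remark 2.** Condition (9) holds if the links follow the lines and $\kappa c_{ij}\le1/R_{ij}\le c_{ij}$. Resistances and capacitances thus need to be known only up to constant factors.

*Proof of Theorem 2.* The components of $\phi$ and $\psi$ in $\ker\nabla^*$ are constant, and so is $\Pi y$. They affect nothing else, and we discard them. With $w=\Delta_C^+\nabla^*\phi$, the variables $X=(w,y,\hat v)$ are orthogonal to $\mathbf 1$ and satisfy

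$$\begin{aligned}\dot w&=\alpha\Delta_C(\hat v-w)-\alpha(I-\Pi)m,\\ \dot y&=\alpha\Delta_C(w-y),\\ \dot{\hat v}&=\alpha\Delta_C(y-\hat v).\end{aligned} \tag{10}$$

Equation (7), together with $w=y=\hat v$, is an equilibrium. We pass to deviations and put $\zeta=\xi-\Delta_R\hat v$. Then $m=\Delta_R\hat v+k_Pz+\zeta$, and

$$\Gamma\dot z=-(\Delta_R+k_PI)z-\zeta+\Gamma\dot{\hat v},\qquad\dot\zeta=k_Iz-\Delta_R\dot{\hat v}.$$

With $W=(z,\zeta)$, the closed loop takes the form

$$\dot X=-\alpha\Lambda X+\alpha G_1W,\qquad\dot W=A_0W+G_2\dot X. \tag{11}$$

The matrices $A_0,G_1,G_2$ have norm at most $K$ and do not depend on $\alpha$, and

$$\Lambda X=\big(\Delta_C(w-\hat v)+\Delta_R\hat v,\ \Delta_C(y-w),\ \Delta_C(\hat v-y)\big).$$

We first bound the resolvents of the two subsystems for $\operatorname{Re}s\ge0$. For a sufficiently small fixed $\eta>0$, the function

$$\langle z,\Gamma z\rangle+|\zeta|^2/k_I+\eta\langle\zeta,\Gamma z\rangle$$

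is comparable to $|W|^2$, and its derivative along $\dot W=A_0W$ is at most $-|W|^2/K$. Together with $\|A_0\|\le K$, this gives

$$\|(sI-A_0)^{-1}\|\le K/(|s|+1). \tag{12}$$

For $\Lambda$, polarization gives

$$\begin{aligned}2\operatorname{Re}\langle X,\Lambda X\rangle={}&\|w-\hat v\|_C^2+\|y-w\|_C^2+\|\hat v-y\|_C^2\\&+\|w\|_R^2+\|\hat v\|_R^2-\|w-\hat v\|_R^2.\end{aligned}$$

By (9), the right-hand side is at least $\|X\|_C^2/K$, where $\|X\|_C^2$ is the sum over the three components. Also $|\langle X,\Lambda X\rangle|\le K\|X\|_C^2$. For $|X|=1$, the number $\langle X,\Lambda X\rangle$ therefore has modulus at least $\lambda_R/K$ and lies in a fixed sector of half-angle less than $\pi/2$ about the positive axis. Consequently,

$$\|(sI+\alpha\Lambda)^{-1}\|\le K/(|s|+\alpha\lambda_R). \tag{13}$$

Let $\mathcal A$ be the system matrix of (11). The equation $(sI-\mathcal A)(X,W)=(X_0,W_0)$ reads

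$$(sI+\alpha\Lambda)X=X_0+\alpha G_1W,\qquad(sI-A_0)W=W_0+G_2(sX-X_0).$$

By (12) and (13),

$$(|s|+\alpha\lambda_R)|X|+(|s|+1)|W|\le K\left(|X_0|+|W_0|+\alpha|W|\right).$$

Choose $\alpha_0\le1$ so that the last term can be absorbed on the left. Then

$$\|(sI-\mathcal A)^{-1}\|\le K_1/(|s|+\alpha\lambda_R),\qquad\operatorname{Re}s\ge0,$$

where $K_1$ is a constant of the same kind as $K$. In particular, $\mathcal A$ is Hurwitz, which proves admissibility.

A Neumann series extends the resolvent to the curve

$$s=\mathrm i\omega-\frac{|\omega|+\alpha\lambda_R}{2K_1},\qquad\omega\in\mathbb R,$$

and to everything on its right. On the curve its norm is at most $2K_1/(|\omega|+\alpha\lambda_R)$. Integrating $se^{st}(sI-\mathcal A)^{-1}$ along the curve gives

$$\|\mathcal Ae^{t\mathcal A}\|\le Kt^{-1}e^{-\alpha\lambda_Rt/K}.$$

After a load step, the initial deviation has norm at most $K|b|/\lambda_R$. By (10) and (4),

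$$(I-\Pi)m=-(\dot w+\dot y+\dot{\hat v})/\alpha,\qquad\Pi m=\Pi\Gamma(\dot{\hat v}-\dot z).$$

Hence $|m(t)|\le K|b|\,e^{-\alpha\lambda_Rt/K}/(\alpha\lambda_Rt)$. $\blacksquare$

## V. Limitations of local information

### A. Settling time

Let the communication graph be the ring $\mathbb Z_n$, with identical terminals of capacitance $C_0$. All links have weight $1/R_0$, and every terminal numbers its clockwise link first. For $\ell$ coprime to $n$, let $\mathcal R(n,\ell,R)$ be the system whose lines join $i$ to $i+\ell$ and have resistance $R$.

Each of these grids is a ring, and $\mathcal R(n,1,R_0)$ is matched. A local rule produces the same controller for every $\ell$ and $R$.

**Theorem 3.** *Let a local rule be admissible on $\mathcal R(n,1,R_0)$ for all $n\ge n_0$, and let $0<\epsilon<1$. Its settling times on these systems satisfy:*

1. $\liminf_{n\to\infty}T_\epsilon/n^2>0$.
2. $\liminf_{n\to\infty}T_\epsilon/n^4>0$, *provided that one of the following holds:*
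   - *(a) the closed loop is weakly stable on $\mathcal R(n,\ell,R_0)$ for all $n\ge n_0$ and all $\ell$ coprime to $n$;*
   - *(b) the closed loop is weakly stable on $\mathcal R(n,1,R)$ for all $n\ge n_0$ and all $0<R\le R_0$.*

**Remark 3.** The tolerance $\epsilon$ may be arbitrarily close to one. The theorem thus concerns an error almost as large as the disturbance, and not merely a slow mode of small amplitude.

The following lemma is used to pass from eigenvalues to the time response. It needs no separation between the eigenvalues.

**Lemma 1.** *For $N\ge1$ and $\eta>0$ there is a $\delta>0$ with the following property. Let $t_0>0$ and $|\operatorname{Re}s_j|\le\delta/t_0$ for $j=1,\dots,N$. Then some finitely supported measure on $[t_0,\infty)$, of total variation at most $1+\eta$, has a transform $\Phi$ for which $(\Phi(s)-1)/\prod_j(s-s_j)$ is entire.*

*Proof.* Let $k_1,\dots,k_N$ be $1,L,2L,\dots,(N-1)L$, for an integer $L\ge2$. We seek $Q(x)=\sum_lq_lx^{k_l}$ such that $\prod_j(x-x_j)$ divides $Q-1$. Taking remainders gives a square linear system for the $q_l$, which depends continuously on the $x_j$.

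When all $x_j=1$, the system is equivalent to $\sum_lq_l=1$ and $\sum_lq_lk_l^j=0$ for $1\le j<N$. Its unique solution is

$$q_l=\prod_{l'\ne l}\frac{k_{l'}}{k_{l'}-k_l},$$

so $\sum_l|q_l|\to1$ as $L\to\infty$. Fix a large $L$. By continuity, there is a $\delta_1>0$ such that a solution with $\sum_l|q_l|\le1+\eta$ exists whenever all $|x_j-1|\le\delta_1$.

By Dirichlet's simultaneous approximation theorem, there is an integer $k\ge1$, bounded in terms of $N$ and $\delta_1$, such that $|e^{\mathrm ikt_0\operatorname{Im}s_j}-1|\le\delta_1/2$ for all $j$. For sufficiently small $\delta$, the points $x_j=e^{kt_0s_j}$ are then within $\delta_1$ of $1$. Take $\Phi(s)=Q(e^{kt_0s})$. $\blacksquare$

*Proof of Theorem 3.* For $n>2r+1$, the coefficients in (3) depend only on $j-i$, and not on $n$. On signals proportional to $e^{\mathrm ij\theta}$, with $\theta\in2\pi\mathbb Z/n$, the closed loop acts by

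$$M(\theta,\mu)=\begin{bmatrix}A(\theta)&B(\theta)\\H(\theta)/C_0&(J(\theta)-\mu)/C_0\end{bmatrix},\qquad\mu=\frac{2-2\cos\ell\theta}R.$$

Here $A,B,H,J$ are Laurent polynomials in $e^{\mathrm i\theta}$ with real coefficients. Put

$$\mu_\theta=(2-2\cos\theta)/R_0,\qquad M(\theta)=M(\theta,\mu_\theta),\qquad\chi(s,\theta)=\det(sI-M(\theta)).$$

Let $\mathbf e$ be the last unit vector. On the matched ring, the transfer function from load to voltage is

$$Z(s,\theta)=\frac{\mathbf e^T(sI-M(\theta))^{-1}\mathbf e}{C_0}=\frac{\det(sI-A(\theta))}{C_0\,\chi(s,\theta)}.$$

The characteristic polynomial of $M(\theta,\mu_\theta+\nu)$ is $\chi\cdot(1+\nu Z)$.

Under (a), the pairs $(\theta,\ell\theta)$ obtained from prime $n$ are dense in the torus. Hence $M(\theta,\mu)$ is weakly stable for all real $\theta$ and $0\le\mu\le4/R_0$. Under (b), density gives the same for all $\mu\ge\mu_\theta$. In both cases,

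$$1+\nu Z(s,\theta)\ne0\quad\text{for }\operatorname{Re}s>0\text{ and all small }\theta,\nu>0. \tag{14}$$

*Step 1: voltage restoration makes $Z$ small.* Apply admissibility to spatially uniform states and loads. The matrix $e^{tM(0)}$ converges to the spectral projection $P_0$ of the eigenvalue zero, and $M(0)P_0=0$. Convergence under a constant load forces $P_0\mathbf e=0$. Objective 1 for arbitrary initial states forces $\mathbf e^TP_0=0$. Objective 1 for a load step gives $Z(s,0)\to0$ as $s\to0$.

Let $P=P(\theta)$ be the spectral projection of $M=M(\theta)$ for a small fixed disc about zero. It is analytic in $\theta$ [17, Ch. II], so $MP$, $P\mathbf e$ and $\mathbf e^TP$ are all $O(\theta)$. Write

$$C_0Z=\mathbf e^T(sI-M)^{-1}(I-P)\mathbf e+\mathbf e^TP(sI-MP)^{-1}P\mathbf e.$$

The first term is analytic near $(s,\theta)=(0,0)$ and vanishes at that point. The second is $O(\theta^2/|s|)$ when $|s|/\theta$ is large. Thus, as $\theta\downarrow0$,

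$$Z=O(\theta^a)\quad\text{on }|s|=\theta^a,\qquad0<a<1. \tag{15}$$

*Step 2: robustness limits the growth of $Z$.* The eigenvalues of a matrix that is analytic in $\theta$ have convergent Puiseux expansions at $\theta=0$ [17, Ch. II]. Call the leading exponent of a branch its *order*, with order $\infty$ for a zero branch. Let $a_j$ be the orders for $M(\theta)$ and $a_j'$ those for $A(\theta)$. Define

$$h(a)=\sum_j\min(a,a_j')-\sum_j\min(a,a_j).$$

This function is continuous and piecewise linear, with integer slopes. If $a>0$ is not one of the orders, factoring the numerator and denominator of $Z$ gives

$$Z(\theta^a\sigma,\theta)=\theta^{h(a)}\left(c_a\sigma^{h'(a)}+o(1)\right),\qquad c_a\ne0,$$

locally uniformly in $\sigma\ne0$. By (15) and continuity, $h(1)\ge1$.

Assume (14), and suppose that $h(a)<0$ and $h'(a)\le-3$ for such an $a$. The equation $1+c_a\sigma^{h'(a)}=0$ has at least three equally spaced roots, so one of them has positive real part. By Hurwitz's theorem, $1+\theta^{-h(a)}Z$ has a zero in the open right half plane for all small $\theta$. Since $\theta^{-h(a)}\to0$, this contradicts (14).

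Hence $h'\ge-2$ wherever $h<0$. Since $h$ is positive near $1$, it follows that $h(2)>-2$.

Put $p=1$ in part 1 and $p=2$ in part 2. In each case we can fix $a>2p-2$, not one of the orders, such that

$$(C_0s+\mu_\theta)Z(s,\theta)\to0\quad\text{uniformly on }|s|=\theta^a. \tag{16}$$

For $p=1$, take $a<1$ and use (15). For $p=2$, take $a$ slightly above $2$, so that $h(a)>-2$.

*Step 3: the slow roots are weakly damped.* Call a root of $\chi$ *slow* if its order exceeds $a$, and *fast* otherwise. Continuation around $\theta=0$ permutes the slow branches. Their sum $\Sigma(\theta)$ is therefore analytic at zero, and it is $o(|\theta|^a)$.

For small real $\theta$ of either sign, the slow roots are exactly those in $|s|<|\theta|^a$. Since $M(-\theta)=\overline{M(\theta)}$, the function $\operatorname{Re}\Sigma$ is even. As $a>2p-2$, it is $O(\theta^{2p})$.

Now let $\theta=2\pi/n$. By admissibility, no root has positive real part. Thus every slow root satisfies

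$$|\operatorname{Re}s_j|\le K_2\theta^{2p}, \tag{17}$$

with $K_2>0$ independent of $n$.

*Step 4: the slow roots carry the disturbance.* Apply the load $d_j=e^{\mathrm ij\theta}$. A complex load is legitimate, since a real matrix has the same Euclidean operator norm on real and complex vectors. We have $u^*=0$ and $u_j(t)=U(t)d_j$, where $U$ has the Laplace transform

$$\hat U(s)=\frac{(C_0s+\mu_\theta)Z(s,\theta)-1}{s}.$$

Since $U(t)\to0$, there is no pole at zero, and $\chi\hat U$ is a polynomial.

Choose $\bar a<a$ larger than the order of every fast root. Let $g$ be the transform of the uniform probability measure on $[0,\theta^{-\bar a}]$. Then $g\to1$ uniformly on $|s|\le\theta^a$. At each fast root, $|g(s_j)|\le2\theta^{\bar a}/|s_j|\to0$. Hence

$$\Phi_1(s)=\prod_{s_j\text{ fast}}\big(g(s)-g(s_j)\big)$$

is the transform of a measure on $[0,\infty)$ of total variation at most $1+o(1)$. All poles of $\Phi_1\hat U$ are slow roots. By (16), the sum of its residues is

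$$\frac1{2\pi\mathrm i}\oint_{|s|=\theta^a}\Phi_1\hat U\,ds=-1+o(1).$$

In particular, slow roots exist. Choose $\eta>0$ with $\epsilon(1+\eta)<1$. By (17), Lemma 1 applies to the slow roots with $t_0=\delta/(K_2\theta^{2p})$, and gives a transform $\Phi$. The function $(\Phi-1)\Phi_1\hat U$ is entire.

The measure $\varrho$ with transform $\Phi\Phi_1$ is supported in $[t_0,\infty)$ and has total variation at most $1+\eta+o(1)$. It satisfies

$$\int U\,d\varrho=\sum\operatorname{Res}\,\Phi\Phi_1\hat U=-1+o(1).$$

For large $n$, therefore, $|U(t)|>\epsilon$ at some $t\ge t_0$. Thus $T_\epsilon\ge t_0$, which is a constant multiple of $n^{2p}$. $\blacksquare$

On $\mathcal R(n,1,R_0)$, both $\lambda_R$ and $\lambda_C$ have order $n^{-2}$. Theorems 1–3 therefore give the following.

**Corollary 1.** *Fix $0<\epsilon<1$. Among the local rules that are admissible on all large matched rings $\mathcal R(n,1,R_0)$, the optimal order of $T_\epsilon$ is $n^2$, and it is attained by* (II). *Among those that also satisfy* (a) *or* (b), *it is $n^4$, and it is attained by* (I).

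### B. Internal stability

We now turn to the zero eigenvalue. If an admissible closed loop has one, then a left null vector must vanish on the voltages, since otherwise some constant load would produce a ramp. Almost every constant offset in the controller equations then makes the state grow without bound.

**Theorem 4.** *Let $r\ge1$, and consider a matched system with graph $\mathcal G$.*

1. *If the cycles of length at most $2r+1$ span the real cycle space of $\mathcal G$, then the exact rule* (I) *of radius $r$ has a Hurwitz closed-loop matrix.*
2. *Otherwise, the closed-loop matrix of every exact rule of radius $r$ has a zero eigenvalue.*
3. *Suppose that the terminals carry distinct identifiers from an infinite set, and that the coefficients in* (3) *may also depend on the identifiers in the neighborhood. If the rule is exact for every assignment of identifiers, then part 2 still holds for some assignment on $\mathcal G$.*

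*Proof.* 1) Rule (I) is admissible on every system, hence exact. By the proof of Theorem 1, all its dynamics are exponentially stable, except possibly $\dot\phi_0=-S\phi_0$ on $\ker\nabla^*$. The spanning assumption says that $\ker S$ is the range of $\nabla$. Thus $S$ is positive definite on $\ker\nabla^*$.

2) Write the closed loop as $\dot x=Mx+Dd$, $u=Qx$, where $x$ now includes the voltages. Write (2) as $u^*=U^*d$. On every matched system, exactness implies

$$\det M\,\big(Q\operatorname{adj}(M)D+\det(M)\,U^*\big)=0. \tag{18}$$

Circulations are linear forms with integer coefficients. Hence there is an integer edge function $\omega$ with zero circulation on all cycles of length at most $2r+1$, and with circulation $\omega_0\ne0$ on some other cycle.

For a prime $k>|\omega_0|$, let $\mathcal G_k$ have the vertices $(i,a)$, $a\in\mathbb Z_k$. For each edge $ij$ of $\mathcal G$, join $(i,a)$ to $(j,a+\omega_{ij})$. Copy all data and link numbers from $\mathcal G$. This graph is connected because $\omega_0$ generates $\mathbb Z_k$, so it defines a matched system.

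A breadth-first tree shows that the cycle space of an $r$-neighborhood is spanned by cycles of length at most $2r+1$. On the neighborhood of $i$ we may therefore write

$$\omega_{jl}=\pi_i(l)-\pi_i(j),\qquad\pi_i(i)=0.$$

The map $j\mapsto(j,a+\pi_i(j))$ is an isomorphism onto the neighborhood of $(i,a)$. The rule thus gives $(i,a)$ the same coefficients as $i$.

On signals of the form $\sigma^ax_i$, with $\sigma^k=1$, the closed loop of $\mathcal G_k$ acts by matrices $M(\sigma)$, $D$ and $Q(\sigma)$. Here $M(\sigma)$ and $Q(\sigma)$ are obtained from $M$ and $Q$ by multiplying block $(i,j)$ by $\sigma^{\pi_i(j)}$.

Consider $\det M(\sigma)$ and the entries of $Q(\sigma)\operatorname{adj}(M(\sigma))D$. These are Laurent polynomials. Each either vanishes identically or has at most $N$ nonzero roots, where $N$ depends only on $\omega$, $r$ and the state dimensions. Fix $N+1$ primes larger than $\max(N+1,|\omega_0|)$.

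Suppose that $\det M(1)\ne0$. Different primes share no root of unity other than $1$. For one of the fixed primes $k$, therefore, $\det M(\sigma)\ne0$ at all $k$th roots of unity, and the closed loop of $\mathcal G_k$ is nonsingular.

For $\sigma\ne1$, the loads $\sigma^ad_i$ sum to zero, so their optimal injection is zero. Equation (18) on $\mathcal G_k$ gives

$$Q(\sigma)\operatorname{adj}(M(\sigma))D=0$$

at $k-1>N$ points, and hence identically. Setting $\sigma=1$ and using (18) on $\mathcal G$ gives $U^*=0$, which contradicts (2).

3) Keep the same primes. It suffices to find distinct identifiers $t_1,\dots,t_n$ such that (18) holds on each $\mathcal G_k$ when all copies of $j$ carry $t_j$. The argument of part 2 then applies. The rule is defined for this labeling, since no neighborhood contains two copies of the same vertex.

Fix $k$, a vertex $j$, and the labels of all vertices other than the copies of $j$. Each controller coefficient depends on at most one of the labels $t^1,\dots,t^k$ of these copies. The left-hand side of (18) is polynomial in the coefficients, so it can be written as

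$$\Theta\big(\Xi(t^1),\dots,\Xi(t^k)\big),$$

with $\Theta$ multilinear. The vector $\Xi(t)$ lists the monomials in the coefficient functions, including $1$, up to the degree of (18). Its length has a bound $L$ that does not depend on the labels.

Suppose that this expression vanishes for all distinct $t^1,\dots,t^k$ in a finite pool of identifiers. Remove $k$ subsets from the pool in succession. Choose each with at most $L$ elements, and so that its image under $\Xi$ spans the images of all identifiers then remaining.

If $t$ survives, then $\Xi(t)$ lies in the span of the image of each removed subset. The subsets are disjoint, so multilinearity gives $\Theta(\Xi(t),\dots,\Xi(t))=0$. Thus at most $kL$ identifiers in the pool fail when given to all copies of $j$.

Choose disjoint finite pools $\mathcal I_n,\dots,\mathcal I_1$, in this order. Make $|\mathcal I_j|$ exceed the sum of the bounds $kL$ over all fixed primes and all labelings of the copies of $j+1,\dots,n$ from their pools. By exactness, (18) holds whenever all labels are distinct. We can therefore choose $t_1\in\mathcal I_1$, then $t_2\in\mathcal I_2$, and so on. Each choice preserves (18) for all distinct labelings of the remaining vertices from their pools. $\blacksquare$

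## VI. Examples

Consider the controller of [1] on $\mathcal R(n,1,R_0)$, with uniform positive gains $K^P,K^V,\gamma,\delta$ in the notation of that paper. The mode with $\mu=\mu_\theta$ has the characteristic polynomial

$$(C_0s+\mu)(s+\gamma\mu)(s+\delta\mu)+K^Ps(s+\delta\mu+K^V).$$

It is Hurwitz for $\mu>0$ by the Routh–Hurwitz criterion. As $\mu\to0$, exactly one root tends to zero, and it is asymptotic to

$$-\frac{\gamma\delta\mu^3}{K^PK^V}.$$

Hence (17) holds with $\theta^6$ in place of $\theta^{2p}$, and Step 4 shows that $T_\epsilon$ has at least order $n^6$. Controllers (I) and (II) reduce this to $n^4$ and $n^2$.

The test system of [1] is a ring of four terminals. It has a cycle but no triangle. By Theorem 4, every exact rule of radius one has a zero eigenvalue on it, so this feature of [1] cannot be designed away at that radius. With radius two, controller (I) makes the closed-loop matrix Hurwitz. Radius one already suffices on trees and planar triangulations, whereas a ring of $n$ terminals requires $2r+1\ge n$.

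## VII. Discussion and Conclusions

We have determined what local information costs in linear leaderless control of resistive MTDC systems, in two respects. For controllers that converge from every initial state, the best settling time on uniform rings has order $n^2$ when the communication graph may be assumed to match the grid. It has order $n^4$ when unknown ring orderings or arbitrarily small resistances must be tolerated. For exact rules, internal stability is possible precisely when the short cycles span the cycle space.

The lower bounds hold even with instantaneous communication. They apply to finite-order, linear time-invariant voltage feedback that does not use the size of the network, and the upper bounds assume resistive lines and no delays. It would be useful to extend controller (II) to inductive lines and delayed links, and to decide whether nonlinear local control can reach order $n^2$ without knowledge of the grid.
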